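# Nested Stars Determine the Memory Needed for Continual Learning

Claude

*Autonomous unpublished manuscript*

**Abstract.** A continual learner visits a sequence of tasks, keeps a limited memory between visits, and must end with one classifier that fits them all. Certain specially constructed hypothesis classes are known to force linear memory. We determine which classes do. The answer depends on one combinatorial parameter, the *star depth*. It is the largest $k$ for which the class contains, over arbitrarily large alphabets, the matrix recording the parity of the longest common prefix of two strings of length $k$. For every class of finite Littlestone dimension, and $p$ passes over $n$ examples, we prove a dichotomy. Constant memory suffices if the depth is below $2p$, and otherwise the optimal memory is $n^{1/p}$ up to logarithmic factors. The same dichotomy holds for every VC class when the number of tasks is fixed. For one pass and any number of tasks, every class either needs nearly linear memory or can be learned with memory $O(\sqrt n)$, and the exponent $1/2$ cannot be improved. The main tool is a minimax argument showing that boundedly many hypotheses consistent with a batch define a region around it on which the depth drops by one.

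## 1 Introduction

A learner trained on one task after another tends to forget the earlier ones. Storing all past data prevents this, and a basic theoretical question is when much less storage is enough. Knoblauch, Husain and Diethe [2] argued that optimal continual learning needs perfect memory. Chen, Papadimitriou and Peng [1] formalized the problem in the PAC setting. They constructed classes for which every one-pass learner, even an improper one, needs memory linear in the number $t$ of tasks. They also showed that $p$ passes reduce the dependence to about $t^{2/p}$ for every VC class.

These are worst-case statements, and particular classes can be much easier. The closure algorithm handles intersection-closed VC classes in one pass with bounded memory [7], and version-space compression does the same for classes of finite star number [8]. Lower bounds are known for particular geometric problems [4, 5, 6]. A recent re-examination of [2] likewise stresses that memory depends on the structure of the tasks [3]. None of these works identifies that structure. Given a class and a number of passes, how much memory is needed to avoid forgetting?

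### 1.1 Our Contribution

We define the star depth $\operatorname{sd}(\mathcal H)$ of a class $\mathcal H$ and prove the bounds below. Memory is counted in stored examples and counters, $n$ is the total number of examples, and $\tilde\Theta$ hides logarithmic factors.

| Setting | $\operatorname{sd}(\mathcal H)<2p$ | $\operatorname{sd}(\mathcal H)\ge 2p$ |
|---|---|---|
| Finite Littlestone dimension, any $t\ge2$, any $p$ | $O(1)$ | $\tilde\Theta(n^{1/p})$ |
| Finite VC dimension, fixed $t\ge 2$, any $p$ | $O(1)$ | $\tilde\Theta(n^{1/p})$ |
| Any class, any $t\ge2$, $p=1$ | $O(\sqrt n)$, with a sharp exponent | $\tilde\Theta(n)$ |

The basic hard class of [1] contains what we call a nested star of depth two. The last row shows that this is the only possible cause of linear memory.

The upper bounds in the middle column are the main technical contribution. They assume only that one finite matrix is absent from the class, and must produce a learner from that assumption. We summarize a batch by a few hypotheses, chosen so that the remaining problem omits a smaller matrix, and then recurse.

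The hypotheses come from the minimax theorem combined with $\varepsilon$-nets. This combination appears in the work of Alon and Kleitman [11], and underlies the compression schemes of Moran and Yehudayoff [10] and the uniform honest definitions of Chernikov and Simon [12]. Our classifiers resemble the nested differences of [7], but we assume no closure property. The lower bound uses round elimination [15, 16], which Kane et al. [5] applied to learning halfplanes, together with the final tester introduced in [1].

### 1.2 Ramifications

**Replay.** A class of Littlestone dimension $L$ can be learned with bounded memory in $L+1$ passes by cycling a mistake-bound learner [9]. We obtain the exact number of passes needed, which is $\lfloor \operatorname{sd}(\mathcal H)/2\rfloor+1$. With fewer passes, the memory is polynomial in $n$.

**Natural classes.** Unions of two intervals on the line have depth at least two, so one pass requires $\Omega(n)$ bits whatever form the output takes. Halfplanes have infinite depth, so $p$ passes require $\Omega(n^{1/p})$ bits. The $r$-round bound $\tilde\Omega(n^{1/r})$ of [5] gives the exponent $1/(2p)$ in this setting.

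**Sample compression.** Every VC class has a compression scheme of bounded size [10], but the compressor sees the whole sample at once. The second row characterizes when a bounded compression can be computed from a sample that arrives in pieces.

## 2 Organization

Section 3 collects standard tools, and Section 4 defines the learning model. Section 5 introduces star depth. The theorems are stated in Section 6 and proved in Section 7. Section 8 treats tasks given as distributions, and Section 9 discusses limitations. Auxiliary proofs are in the appendix.

## 3 Preliminaries

### 3.1 Notation

Throughout, $\mathcal H\subseteq\{\pm1\}^{\mathcal X}$ is a nonempty class with VC dimension $d$ and Littlestone dimension $L$, either of which may be infinite. We write $[M]=\{1,\dots,M\}$. For strings $u,v$, the length of their longest common prefix is $|u\wedge v|$, and $u_{\le j}$ is the prefix of length $j$. If $a$ is a letter and $P$ is a list of strings, then $aP$ is obtained by prepending $a$ to each string. Implied constants may depend on $\mathcal H$ and $p$ only.

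### 3.2 Dimensions and Covers

By Sauer's lemma, $\mathcal H$ has at most $(m+1)^d$ restrictions to $m$ points. For a label $\sigma$, an *$N$-fold $\sigma$-region* is an intersection of at most $N$ sets $\{x:h(x)=\sigma\}$ with $h\in\mathcal H$. These regions have at most $(m+1)^{dN}+1$ traces on $m$ points, so their VC dimension is bounded in terms of $d$ and $N$.

We use the $\varepsilon$-net theorem [13]: for a family of VC dimension at most $D\ge1$ and a distribution on a finite set, some set of $O(D\varepsilon^{-1}\log(2/\varepsilon))$ points meets every member of mass at least $\varepsilon$. The following consequence is standard.

**Lemma 1.** *Let $\mathcal F$ be a family of subsets of a finite set $A$, with VC dimension at most $D$. Suppose every distribution on $A$ gives mass at least $\varepsilon$ to some member of $\mathcal F$. Then $A$ is covered by $O(2^D\varepsilon^{-1}\log(2/\varepsilon))$ members.*

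*Proof.* By the minimax theorem, some distribution on $\mathcal F$ covers each point of $A$ with probability at least $\varepsilon$. The dual family has VC dimension below $2^{D+1}$ [14]. An $\varepsilon$-net for the dual family is the required cover. ∎

Suppose $L<\infty$. Littlestone's standard optimal algorithm [9], updated only on mistakes, errs at most $L$ times on any realizable sequence. Its current predictor is determined by the examples on which it has erred, and is correct on them.

A *ladder* of length $\ell$ consists of points $x_1,\dots,x_\ell$, concepts $g_1,\dots,g_\ell$ and a label $\sigma$ such that $g_a(x_b)=\sigma$ exactly when $b\le a$. Binary search on a ladder gives a Littlestone tree, so $\ell<2^{L+1}$.

### 3.3 Short Messages

**Lemma 2.** *Let $\xi_1,\dots,\xi_M,\xi'$ be i.i.d., let $J$ be uniform on $[M]$, and let $Y$ be a further variable, all mutually independent. Let $Z$ be a function of $(Y,\xi_1,\dots,\xi_M)$ that takes at most $2^b$ values for each value of $Y$. Then $(Y,Z,J,\xi_J)$ and $(Y,Z,J,\xi')$ are within $\sqrt{b/M}$ in total variation.*

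*Proof.* Independence gives $\sum_j I(\xi_j;Z\mid Y)\le I(\xi_1,\dots,\xi_M;Z\mid Y)\le b\ln2$. The Kullback–Leibler divergence between the two laws is the average of the summands. Apply Pinsker's inequality. ∎

## 4 Problem Setup

The input is a sequence of at most $t$ tasks, each a finite list of labeled examples. There are at most $n$ examples in total, where $2\le t\le n$, and all are consistent with one unknown $h^*\in\mathcal H$.

A *$p$-pass learner* visits the tasks in the same order $p$ times. Between visits it keeps $s$ *words*, each holding a labeled example or an integer in $\{0,\dots,n\}$. During a visit it sees the whole current task. Its new memory may be any function of the old memory, the task, the index of the visit and a random seed. Every example in the new memory must come from the old memory or from the task.

The final memory and the seed determine a classifier $f:\mathcal X\to\{\pm1\}$, which need not belong to $\mathcal H$. On every input, $f$ must fit all the examples with probability at least $2/3$. We write $\operatorname{mem}_p(\mathcal H;t,n)$ for the least $s$ that allows this. Lower bounds stated in *bits* apply to learners with arbitrary memory states.

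Replacing $\mathcal H$ by its closure in the product topology does not change its restriction to any finite set. This preserves the learning problem and all the parameters we consider, so we assume that $\mathcal H$ is compact.

## 5 Nested Stars

**Definition.** Let $\mathcal G\subseteq\mathcal H$, $R\subseteq\mathcal X$, $k\ge0$, $M\ge2$ and $\sigma\in\{\pm1\}$. A *$(k,M,\sigma)$-star* in $(\mathcal G,R)$ consists of concepts $h_u\in\mathcal G$ and points $x_v\in R$, indexed by $u,v\in[M]^k$, such that
$$h_u(x_v)=\sigma\,(-1)^{|u\wedge v|}. \tag{1}$$
The *star depth* $\operatorname{sd}(\mathcal H)$ is the supremum of those $k$ for which, for every $M$, the pair $(\mathcal H,\mathcal X)$ contains a $(k,M,\sigma)$-star for some $\sigma$.

A $(0,M,\sigma)$-star is a single pair with $h(x)=\sigma$. In a $(1,M,\sigma)$-star, each concept equals $\sigma$ except at its own point. Hence depth zero means finite star number in the sense of [8].

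Fixing the first letter of a $(k,M,\sigma)$-star leaves a $(k-1,M,-\sigma)$-star. Thus $\operatorname{sd}(\mathcal H)<k$ exactly when, for some $M$, there is no $(k,M,\sigma)$-star of either sign. In that case $d<M^k$, because a shattered set of $M^k$ points would support such a star.

For example, place $[M]^2$ on the line in lexicographic order and take $\sigma=-1$. The positive set of each $h_u$ in (1) is then a union of at most two intervals, so that class has depth at least two. Halfplanes are treated in Appendix A.3.

## 6 Main Results

**Theorem 1.** *If $\operatorname{sd}(\mathcal H)<2p$, then $\operatorname{mem}_p(\mathcal H;t,n)=O(t^2)$. If also $L<\infty$, then $\operatorname{mem}_p(\mathcal H;t,n)=O(1)$. Both learners are deterministic.*

**Theorem 2.** *If $\operatorname{sd}(\mathcal H)\ge2p$, then every $p$-pass learner needs $\Omega(n^{1/p})$ bits, even for two tasks, and*
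$$\operatorname{mem}_p(\mathcal H;t,n)=\Omega(n^{1/p}/\log n).$$
*At any depth, $O(t^2n^{1/p}\log n)$ words suffice if $d<\infty$, and $O(n^{1/p}\log n)$ words suffice if $L<\infty$.*

**Theorem 3.** *If $\operatorname{sd}(\mathcal H)\le1$, then $\operatorname{mem}_1(\mathcal H;t,n)=O(\sqrt n)$ for every $t$. Some class of depth at most one has $\operatorname{mem}_1(\mathcal H;n,n)=\Omega(\sqrt n/\log n)$.*

The learners whose bounds do not involve $t$ read one example at a time, and obey their memory bounds during visits as well. The example in Theorem 3 shows that the assumption $L<\infty$ cannot be dropped from the constant bound in Theorem 1.

The threshold $2p$ arises as follows. Learning reduces to separating an earlier set of examples from a later set with the opposite label. Reading either set lets the learner remove one level of the excluded star, so a pass removes two levels. Conversely, when deep stars are present, one short message can remove only one level.

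## 7 Proof of Main Results

### 7.1 Bounded Memory

The first lemma below is the central step.

**Lemma 3 (peeling).** *Let $d<\infty$, $k\ge1$ and $M\ge2$. There is $N=N(d,k,M)$ with the following property. Suppose $\mathcal G\subseteq\mathcal H$ is closed and $(\mathcal G,R)$ contains no $(k,M,\sigma)$-star. Then there is an $N$-fold $\sigma$-region $C$, defined by concepts of $\mathcal G$, such that $(\mathcal G,R\cap C)$ contains no $(k-1,M,-\sigma)$-star.*

We apply it to the concepts that equal $\sigma$ on a batch $S$. The resulting region contains $S$, while $N$ does not depend on $|S|$. This allows a few small batches to represent a large set.

**Lemma 4 (covering).** *Let $A$ be finite. For each $S\subseteq A$, let $C(S)\supseteq S$ be an $N$-fold $\sigma$-region.*

*(a) If $d<\infty$, then $A$ is covered by at most $K$ regions $C(S)$ with $|S|\le K$, where $K=K(d,N)$.*

*(b) If $L<\infty$, such a cover can be found in one sweep over $A$ that stores at most $K=K(L,N)$ points.*

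*Proof.* See Appendix A.1. ∎

We first derive Theorem 1 and then prove Lemma 3.

*Proof of Theorem 1.* **Step 1: reduction to two sets.** Divide the examples into $q$ consecutive segments, some possibly empty. Suppose that for each pair $(i,j)$ we have a classifier $f_{ij}$ equal to $+1$ on the positive points of segment $i$ and to $-1$ on the negative points of segment $j$. Then
$$f=\max_i\min_j f_{ij} \tag{2}$$
fits every example.

In general we take the tasks as segments, so $q=t$. If $L<\infty$, we instead run the standard optimal algorithm during the first pass, begin a new segment at each mistake, and store the mistakes and their positions. Then $q=L+1$. The predictor held at the end of segment $i$ is correct on that segment and serves as $f_{ii}$.

It remains to solve at most $q^2$ problems of the following kind in parallel. A set $A$ has label $\sigma$, a set $B$ has label $-\sigma$, and in each pass all of $A$ is read before $B$. We must find a classifier that fits both. When the segments are tasks and $i=j$, we read the task twice during its visit.

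**Step 2: a tree of regions.** Fix $M$ such that $\mathcal H$ has no $(2p,M,\pm1)$-star, and recall that this forces $d<\infty$. We build a tree with levels $0,\dots,2p$. A node at level $\ell$ has sign $\tau=(-1)^\ell\sigma$. It is a pair $(\mathcal G,R)$, with $\mathcal G$ closed, such that
$$h^*\in\mathcal G\quad\text{and}\quad(\mathcal G,R)\text{ contains no }(2p-\ell,M,\tau)\text{-star}. \tag{3}$$
The root is $(\mathcal H,\mathcal X)$.

Consider a node with $\ell<2p$. For each finite $S\subseteq R$, let $\mathcal G_S$ consist of the concepts in $\mathcal G$ that equal $\tau$ on $S$. Apply Lemma 3 to $(\mathcal G_S,R)$ to obtain a region $C(S)\supseteq S$. These choices are fixed in advance of the input.

Let $E=A\cap R$ if $\ell$ is even and $E=B\cap R$ if $\ell$ is odd, so that all points of $E$ have label $\tau$. Use Lemma 4 to cover $E$ by regions $C(S_1),\dots,C(S_m)$ with $S_i\subseteq E$. We use part (a) when the segments are tasks and part (b) otherwise. The children of the node are the pairs $(\mathcal G_{S_i},R\cap C(S_i))$, and they satisfy (3).

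Each level is computed from the previous one by reading $A$ once or $B$ once, so $p$ passes complete the tree. The tree has boundedly many nodes, and is determined by its shape and the sets $S_i$. It therefore occupies $O(1)$ words.

**Step 3: the classifier.** A leaf of sign $\tau$ predicts $-\tau$ everywhere. An inner node of sign $\tau$ predicts $\tau$ at $x$ exactly when some child contains $x$ in its region and predicts $\tau$ there.

We show by induction from the leaves that each node $(\mathcal G,R)$ is correct on $(A\cup B)\cap R$. At a leaf, (3) says that no concept in $\mathcal G$ takes the value $\tau$ on $R$. In particular, $h^*=-\tau$ on $R$. At an inner node, a point with label $\tau$ lies in the region of some child, which predicts $\tau$ by induction. A point with label $-\tau$ receives the prediction $-\tau$ from every child whose region contains it. The root therefore fits $A\cup B$.

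The total memory is $O(q^2)$ words. ∎

*Proof of Lemma 3.* Let $\Gamma$ be the set of $(k-1,M,-\sigma)$-stars in $(\mathcal G,R)$. If $\Gamma$ is empty, take $C=\mathcal X$. Say that a concept *hits* a star if it equals $-\sigma$ at some point of that star. It suffices to find $N$ concepts of $\mathcal G$ that together hit every member of $\Gamma$, since no member then lies inside their common $\sigma$-region.

Take any $\gamma_1,\dots,\gamma_M\in\Gamma$. There must be $a\ne b$ such that a concept of $\gamma_a$ hits $\gamma_b$. Otherwise, let $h_{au}$ and $x_{av}$ denote the concepts and points of $\gamma_a$. For $a\ne b$ we would have $h_{au}(x_{bv})=\sigma$, while
$$h_{au}(x_{av})=-\sigma(-1)^{|u\wedge v|}=\sigma(-1)^{|au\wedge av|}.$$
This would be a $(k,M,\sigma)$-star.

Let $\nu$ be a distribution on a finite set $\Gamma_0\subseteq\Gamma$, and draw $\gamma_1,\dots,\gamma_M$ independently from $\nu$. There are fewer than $M^2$ pairs $a\ne b$, and each star has $M^{k-1}$ concepts. By a union bound, for some fixed $a\ne b$ and $u$, the $u$-th concept of $\gamma_a$ hits $\gamma_b$ with probability at least $M^{-k-1}$. Conditioning on $\gamma_a$ gives a single $h\in\mathcal G$ with
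$$\nu\{\gamma:h\text{ hits }\gamma\}\ge M^{-k-1}. \tag{4}$$

Consider the sets $\{\gamma\in\Gamma_0:h\text{ hits }\gamma\}$, for $h\in\mathcal G$. If they shatter $r$ stars, Sauer's lemma applied to the points of these stars gives $2^r\le(rM^{k-1}+1)^d$. Their VC dimension is therefore bounded in terms of $d,k,M$. By (4) and Lemma 1, some $N=N(d,k,M)$ concepts hit all of $\Gamma_0$.

For each $\gamma\in\Gamma$, the tuples in $\mathcal G^N$ that contain a concept hitting $\gamma$ form a closed set. We have shown that any finitely many of these sets intersect. Since $\mathcal G^N$ is compact, they all have a common element. ∎

### 7.2 Polynomial Memory

*Proof of the lower bound in Theorem 2.* Let $M=\lfloor(n/2)^{1/p}\rfloor$ and $W=10M$. We define a random instance $(P,Q,u,v,c)$ of level $k$. Here $P,Q$ are lists of strings in $[W]^k$, $u$ is a target string, and $v$ is a query string. The index $c\in\{1,2\}$ says whether $v$ was taken from $P$ or from $Q$.

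- At level $1$, draw $\xi_1,\dots,\xi_M,\xi'$ independently and uniformly from $[W]$. Set $P=(\xi_1,\dots,\xi_M)$, $Q=(\xi')$ and $u=\xi'$. Choose $c$ uniformly. Let $v$ be a uniform entry of $P$ if $c=1$, and let $v=\xi'$ if $c=2$.
- At level $k>1$, draw independent instances $(P_j,Q_j,u_j,v_j,c_j)_{j\in[M]}$ of level $k-1$ and a uniform $J\in[M]$. Set
$$P=\bigcup_{j}jQ_j,\qquad Q=JP_J,\qquad u=Ju_J,\qquad v=Jv_J,\qquad c=3-c_J.$$

At level $2p$, both lists have length $M^p$. With probability at least $0.9$, the level-one instance selected by the successive indices $J$ has $\xi'\notin\{\xi_1,\dots,\xi_M\}$. On this event, induction shows that $|u\wedge w|$ is even for every $w\in P$ and odd for every $w\in Q$.

Two players hold $P$ and $Q$ and exchange $k$ alternating messages of $b$ bits, with the holder of $P$ speaking first. A referee sees the messages and $v$, and guesses $c$. Let $1/2+a_k$ be the best success probability. Randomness does not help, because the input distribution is fixed. We claim that
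$$a_k\le k\sqrt{b/M}. \tag{5}$$
For $k=1$ this follows from Lemma 2.

For $k>1$, take an optimal deterministic protocol, and let $Z=Z(Q_1,\dots,Q_M)$ be its first message. Given an instance $(P',Q',u',v',c')$ of level $k-1$, draw $(Z,J)$ publicly from its true law, independently of the instance. The holder of $Q'$ sets $Q_J=Q'$ and privately draws the other $Q_j$ from their conditional law given $(Z,J,Q_J)$. If the conditioning event is null, she chooses them arbitrarily. The holder of $P'$ sets $P_J=P'$. They run the remaining $k-1$ messages, in which the holder of $P'$ speaks first. The referee uses the query $Jv'$ and reverses the answer.

In the true experiment, given $(Z,J,Q_J)$, the other $Q_j$ are independent of $(P_J,v_J,c_J)$. The conditional law of the latter depends only on $Q_J$. The simulation therefore differs from the true experiment only in the law of $(Z,J,Q_J)$. Lemma 2 gives $a_{k-1}\ge a_k-\sqrt{b/M}$, which proves (5).

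Now fix a $(2p,W,\sigma)$-star in $\mathcal H$. Let the first task consist of $(x_w,\sigma)$ for $w\in P$, and the second of $(x_w,-\sigma)$ for $w\in Q$. With probability at least $0.9$, both are consistent with $h_u$. A $p$-pass learner with $b$ bits yields a protocol with $2p$ messages, in which the referee evaluates the final classifier at $x_v$. Its success probability is at least $0.9\cdot\frac23=0.6$. By (5), $b\ge M/(400p^2)$.

The star has at most $W^{2p}$ points, so each word can be encoded in $O(\log n)$ bits. This gives the bound in words. ∎

*Proof of the upper bounds in Theorem 2.* By Step 1 of Section 7.1, it suffices to separate $A$ from $B$ using $O(n^{1/p}\log n)$ words, with failure probability at most $1/(3q^2)$.

Set $A_1=A$. In pass $r<p$, store each point of $A_r$ independently with probability $\min\{1,\kappa n^{r/p-1}\ln n\}$, where $\kappa$ is a large constant. Call the stored set $S_r$.

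For each $T\subseteq B$, let $h_T\in\mathcal H$ equal $\sigma$ on $S_r$ and $-\sigma$ on $T$, chosen as a fixed function of $(S_r,T)$. While reading $B$, use Lemma 4 with $N=1$ to cover it by at most $K$ sets $\{h_T=-\sigma\}$. The complement $U_r$ of their union is a $K$-fold $\sigma$-region that contains $S_r$ and misses $B$. Set $A_{r+1}=A_r\setminus U_r$. Membership in $U_r$ can be tested from memory.

Suppose $|A_r|\le n^{1-(r-1)/p}$. A Chernoff bound gives $|S_r|=O(n^{1/p}\log n)$ with high probability. The set $A_{r+1}$ avoids $S_r$, and it is one of at most $(n+1)^{dK}+1$ subsets of $A_r$ determined before sampling. Any fixed subset with more than $n^{1-r/p}$ points avoids $S_r$ with probability at most $n^{-\kappa}$. Hence $|A_{r+1}|\le n^{1-r/p}$ with high probability. Since $q=O(n)$, a large enough $\kappa$ makes the total failure probability at most $1/(3q^2)$.

In the last pass, store all of $A_p$, which has at most $n^{1/p}$ points. Predict $\sigma$ on $U_1\cup\dots\cup U_{p-1}\cup A_p$ and $-\sigma$ elsewhere. The learner gives up if it would exceed its memory bound. ∎

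### 7.3 One Pass for Arbitrary Classes

*Proof of Theorem 3.* Fix $M$ such that $\mathcal H$ has no $(2,M,\pm1)$-star. Buffer the examples in consecutive batches of size at most $\lceil\sqrt n\rceil$, with only the last batch incomplete.

When a batch ends, do the following for each label $\sigma$. Write $\mathcal H_S$ for the concepts equal to $\sigma$ on $S$. By Lemmas 3 and 4(a), the $\sigma$-labeled points of the batch are covered by $O(1)$ regions $C(S)$, where $S$ consists of $O(1)$ of those points and $(\mathcal H_S,C(S))$ has no $(1,M,-\sigma)$-star. For each region, create a *record* $(\sigma,S,T)$, with $T$ initially empty. Its version space is
$$V=\{h\in\mathcal H_S:h=-\sigma\text{ on }T\}.$$

The record processes every point of $C(S)$ with label $-\sigma$, from its own batch and all later batches. It adds the point to $T$, and then deletes points of $T$ one at a time as long as this leaves $V$ unchanged. Afterwards, for each $z\in T$, some concept of $\mathcal H_S$ equals $\sigma$ at $z$ and $-\sigma$ on $T\setminus\{z\}$. The absence of a $(1,M,-\sigma)$-star forces $|T|<M$. The buffer and the records therefore occupy $O(\sqrt n)$ words.

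A record *claims* $x$ if $x\in C(S)$ and some $h\in V$ has $h(x)=\sigma$. The output at $x$ is the label of the earliest record that claims $x$, or $+1$ if none does.

Let $x$ have label $\sigma$ and belong to batch $i$. Some record of batch $i$ with label $\sigma$ contains $x$ in its region. That record claims $x$, because $h^*\in V$ at all times. Now take a record with label $-\sigma$, from batch $i$ or earlier, whose region contains $x$. It has processed $x$, so every concept in its version space equals $\sigma$ at $x$, and it does not claim $x$. The earliest claim is therefore correct.

The lower bound is proved in Appendix A.2. ∎

## 8 Tasks Given as Distributions

In the model of [1], the $t$ tasks are distributions labeled by a common $h^*\in\mathcal H$. The learner draws fresh examples during each visit and must have error at most $\varepsilon<1/2$ on every task, here with probability at least $2/3$. We take $\mathcal X$ countable and allow a word to hold an integer of size polynomial in $t/\varepsilon$.

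**Corollary 1.** *In this model:*

*(a) If $\operatorname{sd}(\mathcal H)\ge2p$, every $p$-pass learner needs $\Omega(t^{1/p})$ bits.*

*(b) If $\operatorname{sd}(\mathcal H)<2p$ and $L<\infty$, then $p$ passes and $O(1)$ words suffice, independently of $t$ and $\varepsilon$.*

*(c) If $\operatorname{sd}(\mathcal H)\le1$, then one pass and $O\big((\sqrt{t/\varepsilon}+1/\varepsilon)\log(t/\varepsilon)\big)$ words suffice.*

*Proof.* (a) Make each example in the lower bound of Theorem 2 a separate point-mass task.

(b) The learner of Theorem 1 stores a new example at most $K_0=O(1)$ times in its whole run. On each visit, feed it examples until $\lceil(p/\varepsilon)\ln(3(K_0+pt))\rceil$ consecutive ones are not stored. Assign each task to the segment in force at the end of its first visit, and use this assignment in later passes.

At most $K_0+pt$ runs of consecutive examples are started. By a union bound, with probability at least $2/3$, every visit ends in a state where a fresh example would be stored with probability at most $\varepsilon/p$. All but an $\varepsilon$ fraction of a task then consists of points that would not have been stored at the end of any of its visits.

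Such a point is classified correctly by its segment's predictor. In each tree involving its segment and label, it also lies in a child of every inner node of its sign that contains it. These are the only facts about a point used in (2) and Step 3, so the output is correct on it.

(c) We use the compression bound [17]. Suppose $n'$ independent examples are drawn, $m$ of them from a distribution $D$. With probability $1-\delta$, every set that is determined by $O(1)$ of the examples and $O(1)$ bits, and that avoids those $m$ points, has $D$-mass $O(\log(n'/\delta)/m)$.

Run the learner of Theorem 3 with one batch for each group of $\lceil\sqrt{\varepsilon t}\rceil$ consecutive tasks. Buffer $O(\varepsilon^{-1}\log(t/\varepsilon))$ examples per task. This gives the stated memory. By the compression bound, all but an $\varepsilon/2$ fraction of each task receives a correct claim, and no wrong claim, from the records of its own group. Later updates only remove wrong claims.

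In addition, let the $O(t)$ records of earlier groups process $O(t\varepsilon^{-1}\log(t/\varepsilon))$ fresh examples from each task. Given its previous state, each record is then determined by $O(1)$ of these examples and $O(1)$ bits, and it makes no wrong claim on them. With suitable constants, the wrong claims of all earlier records have total mass at most $\varepsilon/2$ under the task. A union bound over tasks and records finishes the proof. ∎

## 9 Discussion

Star depth determines the memory needed by Littlestone classes for every number of passes, up to logarithmic factors. Among all classes, it determines which ones need nearly linear memory in one pass.

The classification is not complete when the Littlestone dimension is infinite and the number of tasks is unbounded. For one pass, constant, square-root and linear memory all occur. We have excluded every exponent strictly between $1/2$ and $1$, but we do not know whether rates between constant and square-root are possible. For several passes in this regime, we have not determined the optimal exponents.

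Our learners are information-theoretic, and we make no claim about running time. Their constants grow rapidly with the dimensions of the class and the width of the excluded star. In contrast, the bounds of [1] track the VC dimension and the description length of an example explicitly. It would be useful to know when the constants in Theorem 1 can be made polynomial.

## Appendix A: Additional Proofs and Results

### A.1 Proof of Lemma 4

(a) The complements of $N$-fold $\sigma$-regions have VC dimension at most some $D=D(d,N)$. Given a distribution $\mu$ on $A$, let $S\subseteq A$ be a $\frac12$-net of size $O(D)$ for these complements. The complement of $C(S)$ avoids $S$, so $\mu(C(S))\ge\frac12$. Apply Lemma 1 to the sets $C(S)\cap A$ with $|S|=O(D)$.

(b) Let $x_1,\dots,x_i$ be the points stored so far, and put $S_j=\{x_1,\dots,x_j\}$. Store the next point exactly when it lies outside $C(S_1)\cup\dots\cup C(S_i)$. At the end, these regions cover $A$.

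Every concept defining $C(S_i)$ equals $\sigma$ on $x_1,\dots,x_i$. For each $j>i$, at least one of them equals $-\sigma$ at $x_j$.

Suppose that $(2N)^\ell$ points are stored. Take the first of them, $x_i$, and choose a concept defining $C(S_i)$ that equals $-\sigma$ on at least a $1/N$ fraction of the later ones. Keep only those later points, and repeat. A round reduces $m\ge2$ points to at least $(m-1)/N\ge m/(2N)$, so $\ell$ rounds are possible. The chosen points and concepts form a ladder of length $\ell$. Hence fewer than $(2N)^{2^{L+1}}$ points are stored. ∎

### A.2 The Lower Bound in Theorem 3

Let $\mathcal X$ be the set of nonempty finite strings over $\mathbb N$, and write $x^-$ for $x$ without its last letter. Order finite and infinite strings lexicographically, with a prefix preceding its extensions. For an infinite string $u$, put
$$V_u=\{x:\ x^-\le u\text{ and }x\text{ is not a prefix of }u\}.$$
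Let $\mathcal H$ consist of the concepts with positive set $V_u\cup\{z\}$, for any $u$ and any $z\in\mathcal X$.

**Depth.** Let $u<u'$ and $\ell=|u\wedge u'|$. A point $x\in V_u\setminus V_{u'}$ must be a prefix of $u'$ and not of $u$, so its length is at least $\ell+1$. If it were longer, we would have $x^->u$. Thus $|V_u\setminus V_{u'}|\le1$.

For any two concepts, one of the two differences of their positive sets therefore has size at most two. In a $(2,4,\sigma)$-star, both differences between $h_{11}$ and $h_{21}$ have size at least three. Hence $\operatorname{sd}(\mathcal H)\le1$.

**Hard input.** For large $n$, let $M=\lfloor\sqrt{n/21}\rfloor$, $T=20M$ and $W=20TM$. Choose $J$ uniformly from $[T]$. For $j=1,\dots,T$, do the following.

1. Draw $M$ independent uniform letters from $[W]$. Task $j$ consists of the extensions of $u_{\le j-1}$ by these letters, all labeled $+1$.
2. If $j=J$, let $u_j$ be a uniformly chosen one of those $M$ draws. Otherwise, let $u_j$ be a fresh uniform letter.

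The last task consists of $u_{\le\lambda_1},\dots,u_{\le\lambda_M}$, labeled $-1$, where the $\lambda_i$ are independent and uniform in $[T]$. There are at most $n$ examples.

With probability at least $1-TM/W-M/T=0.9$, no $u_j$ with $j\ne J$ occurs among the draws of task $j$, and no $\lambda_i$ equals $J$. The input is then consistent with $V_u\cup\{u_{\le J}\}$, for any infinite extension of $u$. Let $I$ be uniform on $[M]$. A successful learner must satisfy
$$\Pr[f(u_{\le J})=1]-\Pr[f(u_{\le\lambda_I})=1]\ge0.6-0.4=0.2. \tag{6}$$

**Comparison.** Consider a second experiment in which $u_J$ is also a fresh letter. Condition on $J$, $u_{\le J-1}$, the earlier tasks and the seed. Every example seen up to task $J$ extends a known prefix by one letter. A memory of $s$ words after that task therefore takes at most $2^b$ values, with $b=O(s\log n)$.

The rest of either experiment is generated in the same way from this conditioning, the memory and $u_J$. By Lemma 2, each probability in (6) changes by at most $\sqrt{b/M}$ when we pass to the second experiment.

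In the second experiment, $J$ is uniform and independent of everything else. Condition on $u$, the positive tasks and the seed. The final memory again takes at most $2^b$ values. Lemma 2, with $\xi_i=\lambda_i$ and $\xi'=J$, bounds the difference of the two probabilities by $\sqrt{b/M}$.

Thus $0.2\le3\sqrt{b/M}$, which gives $s=\Omega(\sqrt n/\log n)$. ∎

### A.3 Halfplanes Have Infinite Depth

We use a recursive placement of the kind found in [5, 6]. A nonvertical line labels the points above it $+1$ and the points below it $-1$. Stars of depth zero exist, and reflection in the horizontal axis reverses the sign of a star.

Take a $(k-1,M,-1)$-star in which no point lies on a line. For each $a\in[M]$, form its image under
$$(s,y)\mapsto(a+\delta s,\ a^2+2a\delta s+\delta^2y).$$
For $\delta>0$, this map preserves the relations above and below. As $\delta\to0$, the points of copy $a$ tend to $(a,a^2)$, and its lines tend to the tangent to the parabola $y=s^2$ at that point. Every $(a',a'^2)$ with $a'\ne a$ lies strictly above this tangent. For small $\delta$, the $M$ copies therefore form a $(k,M,+1)$-star with no point on a line. ∎
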